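\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\hb}{\bar{\mathbf{h}}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

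\title{A Short Analysis of Stochastic Compositional Gradient Descent under Compositional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thomdapu, Harshvardhan, and Rajawat proved that a quasi-gradient saddle point method solves convex problems with compositional objective and constraints to accuracy $\epsilon$ from $\cO(\epsilon^{-4})$ samples, while meeting the constraints in expectation. This work gives a short proof of their rate theorem for the same algorithm, assumptions, and parameters. A single one-step inequality replaces a chain of eight lemmas, and no duality theory is used. The constants are explicit, and the step sizes need not be monotone. We also examine their accompanying claim that the iterates converge almost surely. It fails for a linear program in one variable, and our one-step inequality shows that it holds for the averaged iterates.
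\end{abstract}

\section{Introduction}
The subject of this paper is the convex program
\begin{align}\label{P}
\min_{\x\in\cX}~ F(\x)&:=\E_\zeta\big[f(\E_\xi[\g(\x;\xi)];\zeta)\big] \tag{$\mathcal P$}\\
\text{s.t. }~ L_j(\x)&:=\E_\psi\big[\ell_j(\E_\phi[\h(\x;\phi)];\psi)\big]\le 0\qquad(1\le j\le J),\nonumber
\end{align}
where $\cX\subset\R^n$ is compact and convex, the inner functions $\g$ and $\h$ take values in $\R^m$ and $\R^d$, and the outer functions $f$ and $\ell_j$ are scalar. The random variables can be accessed only through samples. We write $\x^\star$ for a solution.

The compositional stochastic saddle point algorithm (CSSPA) of Thomdapu, Harshvardhan, and Rajawat \cite{THR} estimates the inner expectations by moving averages and inserts the estimates into a damped primal-dual step. The main result of that paper, \cite[Theorem 2]{THR}, gives an expected optimality gap of $\cO(T^{-1/4})$ after $T$ steps, with non-positive expected constraint values. The difficulty in proving it is a feedback loop. Large multipliers cause long primal steps, long steps degrade the moving averages, and the resulting bias acts on the multipliers, which are not confined to a bounded set.

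The proof in \cite{THR} uses eight lemmas. It bounds a primal regret and a dual regret separately, each with its own potential and its own copy of the tracking recursion. It then realigns terms from consecutive iterations and solves a quadratic inequality for the damping parameter. Finally, it applies the KKT conditions of a tightened problem, together with multiplier and sensitivity bounds proved in another paper. Our contributions are the following.
\begin{itemize}
\item We close the feedback loop within a single iteration. The primal bias, the dual bias, and the motion of the tracked quantity are all controlled by the same product of two scalars, which is removed by completing one square (Lemma \ref{lem}). No separate regrets or delayed terms arise.
\item We deduce the rate theorem without duality. Both of its bounds follow by moving a point towards the strictly feasible point. For the optimality gap we move $\x^\star$, and for the constraints we move the mean of the output.
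\item Separately from the main proof, we give a counterexample to the almost sure convergence statement \cite[Theorem 1]{THR} and prove a corrected version.
\end{itemize}

\subsection{Related Work}
The analysis of moving averages for inner expectations follows Wang, Fang, and Liu \cite{WFL}, who obtained the rate $T^{-1/4}$ without functional constraints. Damping the multipliers and tightening the constraints go back at least to Mahdavi, Jin, and Yang \cite{MJY}. Akhtar, Bedi, and Rajawat \cite{ABR} applied both devices to expectation constraints.

We know of no proof of the rate theorem other than that of \cite{THR}. The closest later result is by Yang, You, Zhang, and Fang \cite{YYZF}, who reach the faster rate $T^{-1/2}$ with a different method. They require convexity of the individual layers, and monotone outer functions when the inner ones are not affine. Their result therefore does not cover the present setting, where only the compositions are convex. Their proof uses Fenchel conjugates of the layers, a saddle point, and a separate recursive bound on the multipliers.

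The tools that we combine are known. Treating the primal and dual updates as one projected step is standard \cite{NJLS}. A potential containing the tracking error at the current iterate appears in \cite{GRW}, and Liu et al.\ \cite{Liu} use a joint primal, dual, and tracking energy to prove almost sure convergence of another method on smooth problems. A joint potential with delayed terms also occurs in the asymptotic analysis of \cite{THR}. Mixing with a strictly feasible point is the argument behind Robinson's error bound \cite{Rob}. Our counterexample adapts the familiar cycling of gradient descent-ascent on bilinear problems (see, e.g., \cite{SA}), and the corrected statement uses the ergodic argument of Passty \cite{Pas}, as Bianchi \cite{Bia} did for a stochastic proximal method.

Sec.~\ref{sec:ex} presents an example that limits what can be proved. Sec.~\ref{sec:main} states the algorithm, the assumptions, and the theorems, and Sec.~\ref{sec:con} concludes. The entire proof of the rate theorem is in Appendices \ref{app:lem} and \ref{app:rate}. The remaining two appendices concern only almost sure convergence. Statement numbers for \cite{THR} refer to its arXiv version.

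\noindent\textbf{Notation:} The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, $\Pi$ is the Euclidean projection, and $\nabla\g$ is the $n\times m$ matrix of (sub)gradients of $\g$. We write $\E_t$ for the expectation given the samples drawn before step $t$. The conditional norm $\norm{\mathbf v}_t:=(\E_t\norm{\mathbf v}^2)^{1/2}$ obeys the triangle inequality.

\section{Motivating Example}\label{sec:ex}
For $\rho>0$, take $\g(x)=\h(x)=x$, $f(y)=-y$, and $\ell_1(w)=w$, with no noise. Then \eqref{P} becomes
\begin{equation}\label{LP}
\min_{x\in[-\rho,\rho]}~ -x\qquad\text{s.t. }~x\le0 .
\end{equation}
The Lagrangian $(\lambda-1)x$ has the unique saddle point $(x^\star,\lambda^\star)=(0,1)$. Two features of this problem will be used. First, every $x$ minimizes the Lagrangian at $\lambda^\star$, so nearly minimizing it says nothing about the distance to $x^\star$. Second, $F+L_1=0$, so a margin $\theta$ in the constraint costs exactly $\theta$ in the objective, however small $\rho$ is.

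\section{Compositional Stochastic Saddle Point Method}\label{sec:main}
Let $\gb(\x):=\E[\g(\x;\xi)]$, $\hb(\x):=\E[\h(\x;\phi)]$, and $\ub:=(\gb,\hb)$. For a tightening parameter $\theta\ge0$, define
\[
\cL(\x,\lam):=F(\x)+\sum_{j=1}^J\lambda_j\,(L_j(\x)+\theta),\qquad (\x,\lam)\in\cZ:=\cX\times\R^J_+ .
\]

\subsection{Algorithm}
We write \cite[Algorithm 1]{THR} in terms of the primal-dual pair $\z_t=(\x_t,\lam_t)$ and the estimate $\uu_t=(\y_t,\w_t)$ of the inner expectations. The initial values $\z_1\in\cZ$ and $\uu_1$ are arbitrary and fixed. Step $t$ draws $(\xi_t,\zeta_t,\phi_t,\psi_t)$ and sets
\begin{align}
\uu_{t+1}&=(1-\beta_t)\uu_t+\beta_t\big(\g(\x_t;\xi_t),\,\h(\x_t;\phi_t)\big),\label{track}\\
\z_{t+1}&=\Pi_{\cZ}\big\{\z_t-\alpha_t\,\s_t(\uu_{t+1})\big\}.\label{step}
\end{align}
Here $\alpha_t>0$, $\beta_t\in(0,1]$, and the direction $\s_t=(\p_t,\q_t)$ has the primal and dual parts
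\begin{align*}
\p_t(\y,\w)&=\nabla\g(\x_t;\xi_t)\nabla f(\y;\zeta_t)+\sum_{j=1}^J\lambda_{j,t}\nabla\h(\x_t;\phi_t)\nabla\ell_j(\w;\psi_t),\\
[\q_t(\y,\w)]_j&=\alpha_t\delta_t\lambda_{j,t}-\ell_j(\w;\psi_t)-\theta ,
\end{align*}
with a damping parameter $\delta_t\ge0$. The output is $\hat\x=A_T^{-1}\sum_{t=1}^T\alpha_t\x_t$, where $A_T:=\sum_{t=1}^T\alpha_t$. We abbreviate
\[
\gamma_t:=\alpha_t^2/\beta_t+\beta_t^2 .
\]

\subsection{Assumptions}
The following seven assumptions are those of \cite{THR} and are in force throughout. They hold for all $\x\in\cX$, $\y\in\R^m$, $\w\in\R^d$, and $1\le j\le J$.
\begin{itemize}
\item[A1.] The tuples $(\xi_t,\zeta_t,\phi_t,\psi_t)$ are i.i.d. Within a tuple, $\xi_t$ is independent of $\zeta_t$, and $\phi_t$ of $\psi_t$.
\item[A2.] $F$ and the $L_j$ are convex, the squared diameter of $\cX$ is at most $D_x$, and some $\tilde\x\in\cX$ has $\max_jL_j(\tilde\x)\le-\sigma_0<0$.
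\item[A3.] The outer functions are continuously differentiable and the inner ones are continuous. The vectors $\E[\nabla\g(\x;\xi)\nabla f(\gb(\x);\zeta)]$ and $\E[\nabla\h(\x;\phi)\nabla\ell_j(\hb(\x);\psi)]$ are subgradients at $\x$ of $F$ and $L_j$.
\item[A4.] $\g$ is Lipschitz in expectation and has bounded variance: $\gb$ is $\sqrt{C_g}$-Lipschitz, $\E\norm{\nabla\g(\x;\xi)}^2\le C_g$, and $\E\norm{\g(\x;\xi)-\gb(\x)}^2\le V_g$. The same holds for $\h$ with constants $C_h$ and $V_h$.
\item[A5.] Almost surely, $\nabla f(\cdot\,;\zeta)$ is $L_f$-Lipschitz and $\nabla\ell_j(\cdot\,;\psi)$ is $L_\ell$-Lipschitz.
\item[A6.] $\E\norm{\nabla f(\y;\zeta)}^2\le C_f$ and $\E\norm{\nabla\ell_j(\w;\psi)}^2\le C_\ell$.
\item[A7.] $\E[\ell_j(\hb(\x);\psi)^2]\le B_\ell$.
\end{itemize}
The parameters will be scaled by an arbitrary constant $K$ satisfying
\begin{equation}\label{K}
K\ge2J\max\big\{2,\;C_hC_\ell,\;C_hC_\ell(C_g+C_h),\;C_\ell+L_\ell^2C_hD_x\big\}.
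\end{equation}
The value of $K$ prescribed in \cite[Theorem 2]{THR} is one such constant.

\subsection{Almost Sure Convergence}
Theorem 1 of \cite{THR} asserts that $\z_t$ converges almost surely to a saddle point when $\theta=0$ and the step sizes are suitable powers of $t$. The last step of its proof treats every minimizer of $\cL(\cdot,\lam^\star)$ as a solution of \eqref{P}. This is false for \eqref{LP}, and so is the assertion itself.

\begin{prop}\label{prop}
For \eqref{LP} with $\rho=1$, there are parameters allowed by \cite[Theorem 1]{THR} and an initial point such that $\norm{\z_t-(0,1)}\ge0.4$ for all $t$ and $x_t\not\to0$.
\end{prop}

Convergence is recovered by averaging. The primal iterates also converge if the missing property is assumed.

\begin{thm}[\textbf{Almost Sure Convergence}]\label{thm:as}
Let $\theta=0$, $\sum_t\alpha_t=\infty$, $\sum_t\gamma_t<\infty$, $\alpha_t/\beta_t\to0$, and $\sup_t\beta_t\delta_t<\infty$. Then $\hat\z_T:=A_T^{-1}\sum_{t=1}^T\alpha_t\z_t$ converges almost surely to a (random) saddle point of $\cL$. If, for some saddle point $(\x^\star,\lam^\star)$, the only minimizer of $\cL(\cdot,\lam^\star)$ on $\cX$ is $\x^\star$, then also $\x_t\to\x^\star$ almost surely.
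\end{thm}

All parameters allowed by \cite[Theorem 1]{THR} are covered. There $\beta_t\delta_t$ is bounded, $\alpha_t\propto t^{-a}$, and $\beta_t=t^{-b}$, and the summability conditions force $b<2a-1\le a$. The proofs are in Appendices \ref{app:as} and \ref{app:prop}.

\subsection{Rate of Convergence}
We now state the main result.

\begin{thm}[\textbf{Rate of Convergence}]\label{thm:rate}
Let $0\le\theta\le\sigma_0/2$, and suppose that for $1\le t\le T$,
\begin{equation}\label{steps}
7K\alpha_t\le\beta_t\le1,\qquad 8K\le\beta_t\delta_t\le16K .
\end{equation}
Then, with $\kappa:=\sqrt{C_fC_gD_x}/\sigma_0$,
\begin{equation}\label{bounds}
\E[F(\hat\x)]-F(\x^\star)\le\omega+\kappa\theta,\qquad
\max_j\E[L_j(\hat\x)]\le(1+\kappa)^2\omega-\theta,\qquad
\omega:=\frac{2}{A_T}\Big(C_0+C\sum_{t=1}^T\gamma_t\Big).
\end{equation}
The constants, which do not involve $T$, $\theta$, or $\sigma_0$, are
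\begin{gather*}
C_0=D_x+(1+\norm{\lam_1})^2+\norm{\uu_1-\ub(\x_1)}^2,\qquad C=30c^2+256K+3(V_g+V_h),\\
c^2=\max\big\{L_f^2C_gD_x,\;JC_\ell,\;4JB_\ell,\;C_fC_g(1+C_g+C_h)\big\}.
\end{gather*}
\end{thm}

To recover \cite[Theorem 2]{THR}, whose proof uses the same range of $\theta$, take its parameters:
\[
(7K\alpha_t,\beta_t)=(T^{-a},T^{-b})\ \text{ or }\ (t^{-a},t^{-b}),\qquad
\delta_t=4K\Big(1+\frac1{\beta_t}+\frac1{\beta_{t+1}}\Big),\qquad 0<b\le a<1 .
\]
They satisfy \eqref{steps} because $1\le\beta_t/\beta_{t+1}\le2$. Since $A_T\ge T^{1-a}/(7K)$, we get $\omega=\cO(T^{a-1})\sum_{t=1}^T(1/T+\alpha_t^2/\beta_t+\beta_t^2)$, as required. Table \ref{tab} lists the rates for $a=3/4$ and $b=1/2$. In that case $\omega\to0$, so the choice $\theta=(1+\kappa)^2\omega$ is admissible for large $T$. With constant steps it gives the $\cO(\epsilon^{-4})$ sample complexity with $\max_j\E[L_j(\hat\x)]\le0$.

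\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
$(7K\alpha_t,\beta_t)$ & $\E[F(\hat\x)]-F(\x^\star)$ & Violation for $\theta=0$ & Violation for $\theta=(1+\kappa)^2\omega$\\\hline
$(T^{-3/4},T^{-1/2})$ & $\cO(T^{-1/4})$ & $\cO(T^{-1/4})$ & $0$\\\hline
$(t^{-3/4},t^{-1/2})$ & $\cO(T^{-1/4}\log T)$ & $\cO(T^{-1/4}\log T)$ & $0$\\\hline
\end{tabular}
\caption{Rates implied by Theorem \ref{thm:rate}}\label{tab}
\end{table}

Two details of the printed statement in \cite{THR} call for comment.

\emph{The exponents.} The statement has $b\ge a$, whereas its proof and its table use $b\le a$. The case $b>a$ holds trivially. There $\alpha_t/\beta_t\ge1/(7K)$, so $\omega\ge2C/(7K)$. Since $F-F(\x^\star)\le\sqrt{C_fC_gD_x}$ and $L_j+\theta\le2\sqrt{B_\ell}$ on all of $\cX$, it suffices to enlarge $C$. The further condition $a\le2b$ of \cite{THR} is not needed.

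\emph{The coefficients.} In place of $\kappa$ and $(1+\kappa)^2$, the statement has $\kappa':=2\sqrt{C_fC_g}D_x/\sigma_0$ and $2+2\kappa'^2$. If $D_x\ge1/4$, then $\kappa\le\kappa'$, and \eqref{bounds} implies both printed bounds. For smaller $D_x$ the second still follows, after a factor $1/(4D_x)$ is absorbed in $\omega$. The first can then be false, because $\kappa'$ treats $D_x$ as a diameter rather than a squared diameter. Indeed, \eqref{LP} has $\kappa'=8\rho$, and adding the two printed bounds gives $0\le\cO(\omega)-(1-8\rho)\theta$. This fails as $\omega\to0$ when $\rho<1/8$ and $\theta>0$ are fixed.

\section{Conclusion}\label{sec:con}
The rate theorem for CSSPA follows from one inequality for one potential, together with two convex combinations with the strictly feasible point. Optimal multipliers and the solution of the tightened problem play no role. The same inequality gives almost sure convergence of the averaged iterates, while the iterates themselves may circle the solution forever.

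\appendices

\section{Intermediate Result}\label{app:lem}
For a fixed $\z=(\x,\lam)\in\cZ$, define the tracking error, the potential, and the gap by
\[
\e_t:=\uu_t-\ub(\x_t),\qquad
\Phi_t(\z):=\norm{\z_t-\z}^2+\norm{\e_t}^2,\qquad
G_t(\z):=\cL(\x_t,\lam)-\cL(\x,\lam_t).
\]

\begin{lemma}\label{lem}
If $\theta\le\sigma_0$, $7K\alpha_t\le\beta_t\le1$, and $\beta_t\delta_t\le16K$, then
\begin{equation}\label{key}
\E_t\Phi_{t+1}(\z)-\Phi_t(\z)+2\alpha_tG_t(\z)\le
2(8K-\beta_t\delta_t)\frac{\alpha_t^2}{\beta_t}\norm{\lam_t}^2+C(1+\norm{\lam})^2\gamma_t .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index of $\alpha_t,\beta_t,\delta_t$ and write $r=\norm{\lam_t}$. Let $\s=(\p,\q)=\s_t(\uu_{t+1})$ be the direction used in \eqref{step}, and let $\s^\circ=(\p^\circ,\q^\circ)=\s_t(\ub(\x_t))$ be the direction that exact inner values would give. All errors will be expressed through the two scalars
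\[
\eps:=\norm{\uu_{t+1}-\ub(\x_t)}_t,\qquad M:=\sqrt K\,r+c\,(1+\norm{\lam}).
\]

\emph{Bounds on the direction.} The assumptions and $\sum_j\lambda_{j,t}\le\sqrt J\,r$ give
\begin{equation}\label{oracle}
\begin{aligned}
\norm{\p}_t&\le\sqrt{C_fC_g}+\sqrt{JC_hC_\ell}\,r,&\qquad
\E_t\norm{\p-\p^\circ}&\le\big(L_f\sqrt{C_g}+L_\ell\sqrt{JC_h}\,r\big)\eps,\\
\norm{\q^\circ}_t&\le2\sqrt{JB_\ell}+\alpha\delta r,&
\norm{\q-\q^\circ}_t&\le\sqrt{JC_\ell}\,\eps .
\end{aligned}
\end{equation}
For $\p$, use A6 and then A4, integrating each term first over its outer sample. This is allowed by A1, since given the past $\y_{t+1}$ depends only on $\xi_t$, and $\w_{t+1}$ only on $\phi_t$. For $\q-\q^\circ$, apply A6 in the same way along the segment from $\hb(\x_t)$ to $\w_{t+1}$. For $\p-\p^\circ$, use A5, the Cauchy--Schwarz inequality, and A4. For $\q^\circ$, use A7 and $\theta\le\sigma_0\le|L_1(\tilde\x)|\le\sqrt{B_\ell}$.

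Now $\norm{\x_t-\x}\le\sqrt{D_x}$, $\norm{\lam_t-\lam}\le r+\norm{\lam}$, and $\norm{\ub(\x_{t+1})-\ub(\x_t)}\le\sqrt{C_g+C_h}\,\alpha\norm{\p}$. Hence \eqref{oracle} yields
\begin{equation}\label{three}
\E_t\big|\ip{\s-\s^\circ}{\z_t-\z}\big|\le M\eps,\qquad
\norm{\ub(\x_{t+1})-\ub(\x_t)}_t\le\alpha M,\qquad
\norm{\s}_t\le2M+\sqrt K\,\eps .
\end{equation}
Indeed, by \eqref{K} and $\alpha\delta\le16/7$, the coefficients of $r$ in these three bounds satisfy
\[
L_\ell\sqrt{JC_hD_x}+\sqrt{JC_\ell}\le\sqrt K,\qquad
\sqrt{JC_hC_\ell(C_g+C_h)}\le\sqrt K,\qquad
\sqrt{JC_hC_\ell}+\alpha\delta\le2\sqrt K,
\]
and $c$ was chosen to cover the remaining terms.

\emph{The projected step.} By A3 and the linearity of $\cL$ in $\lam$,
\[
\ip{\E_t\s^\circ}{\z_t-\z}\ge G_t(\z)+\alpha\delta\ip{\lam_t}{\lam_t-\lam}\ge G_t(\z)+\alpha\delta r(r-\norm{\lam}).
\]
Expand the right side of $\norm{\z_{t+1}-\z}^2\le\norm{\z_t-\z-\alpha\s}^2$ and apply \eqref{three} to get
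\begin{equation}\label{zpart}
\E_t\norm{\z_{t+1}-\z}^2\le\norm{\z_t-\z}^2-2\alpha G_t(\z)-2\alpha^2\delta r(r-\norm{\lam})+2\alpha M\eps+5\alpha^2(M^2+K\eps^2).
\end{equation}

\emph{The moving average.} By \eqref{track}, the vector $\uu_{t+1}-\ub(\x_t)$ has conditional mean $(1-\beta)\e_t$ and conditional variance at most $V\beta^2$, where $V=V_g+V_h$. As $(1+2\beta)(1-\beta)^2\le1$, it follows that
\begin{equation}\label{eps}
(1+2\beta)\eps^2\le\norm{\e_t}^2+3V\beta^2 .
\end{equation}
The triangle inequality and \eqref{three} then give
\begin{equation}\label{epart}
\E_t\norm{\e_{t+1}}^2\le(\eps+\alpha M)^2\le\norm{\e_t}^2+3V\beta^2-2\beta\eps^2+2\alpha M\eps+\alpha^2M^2 .
\end{equation}

\emph{Completing the square.} Add \eqref{zpart} and \eqref{epart}. Since $5K\alpha^2\le\beta$, the terms containing $\eps$ total at most
\[
4\alpha M\eps-\beta\eps^2\le4\alpha^2M^2/\beta .
\]
Using $\beta\le1$ and $\beta\delta\le16K$, we can therefore bound the left side of \eqref{key} by
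\[
\frac{\alpha^2}{\beta}\Big(10M^2+32Kr\norm{\lam}-2\beta\delta r^2\Big)+3V\beta^2 .
\]
It remains to insert $10M^2\le15Kr^2+30c^2(1+\norm{\lam})^2$ and $32r\norm{\lam}\le r^2+256\norm{\lam}^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
Call $\x'\in\cX$ \emph{$\theta$-feasible} if $\max_jL_j(\x')+\theta\le0$. Let $\z=(\x',\lam)\in\cZ$ with $\x'$ such a point. Then $G_t(\z)\ge\cL(\x_t,\lam)-F(\x')$, and this lower bound is a bounded random variable. By \eqref{steps}, the first term on the right of \eqref{key} is non-positive. Take expectations in \eqref{key}, which are finite by induction, and sum over $t$. Since $\Phi_1(\z)\le C_0(1+\norm{\lam})^2$ and $\cL(\cdot,\lam)$ is convex, we obtain
\begin{equation}\label{master}
\E[\cL(\hat\x,\lam)]-F(\x')\le\frac\omega4\,(1+\norm{\lam})^2\qquad\text{for all $\theta$-feasible $\x'$ and all $\lam\ge0$.}
\end{equation}

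We construct $\x'$ by mixing. Suppose that $\x\in\cX$ and $v\ge0$ satisfy $\max_jL_j(\x)+\theta\le v$, and put
\[
\x'=(1-\tau)\x+\tau\tilde\x,\qquad \tau=\frac{v}{v+\sigma_0-\theta}.
\]
By convexity, $L_j(\x')+\theta\le(1-\tau)v-\tau(\sigma_0-\theta)=0$, so $\x'$ is $\theta$-feasible. The subgradients of $F$ in A3 have norm at most $\sqrt{C_fC_g}$, so $F$ varies on $\cX$ by at most $\sqrt{C_fC_gD_x}=\kappa\sigma_0$. Thus $F(\x')\le F(\x)+\tau\kappa\sigma_0$.

\emph{Optimality gap.} Take $\x=\x^\star$ and $v=\theta$. Then $F(\x')\le F(\x^\star)+\kappa\theta$, and \eqref{master} with $\lam=\mathbf 0$ gives the first bound in \eqref{bounds}.

\emph{Constraints.} Let $v=\max_j\E[L_j(\hat\x)]+\theta$, with the maximum attained at $j=i$. We may assume that $v>0$. By Jensen's inequality, the deterministic point $\x=\E[\hat\x]$ satisfies $\max_jL_j(\x)+\theta\le v$ and $F(\x)\le\E[F(\hat\x)]$. Since $\tau\le2v/\sigma_0$, it follows that $F(\x')\le\E[F(\hat\x)]+2\kappa v$. Let $\lam$ have $i$-th entry $1+2\kappa$ and all other entries zero. Then \eqref{master} gives
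\[
v\le\E[F(\hat\x)]+(1+2\kappa)v-F(\x')\le(1+\kappa)^2\omega ,
\]
which is the second bound in \eqref{bounds}.\hfill$\square$

\section{Proof of Theorem \ref{thm:as}}\label{app:as}
We use three classical facts.
\begin{itemize}
\item[(a)] A strictly feasible convex program that has a solution has a Lagrangian saddle point, and the saddle points are the primal-dual optimal pairs \cite[Sec.~28]{Roc}. This applies here because $\cX$ is compact and $F$ and $L_j$ are Lipschitz by A4 and A6.
\item[(b)] Let $X_t,Y_t,a_t,b_t$ be non-negative adapted variables with $\E_tX_{t+1}\le(1+a_t)X_t-Y_t+b_t$ and $\sum_t(a_t+b_t)<\infty$. Then almost surely $X_t$ has a finite limit and $\sum_tY_t<\infty$ \cite{RS}.
\item[(c)] A square-integrable martingale converges almost surely on the event that the conditional variances of its increments are summable \cite[Sec.~12.13]{Wil}.
\end{itemize}
The statements below hold almost surely. Enlarge $K$ so that $\beta_t\delta_t\le16K$. Then Lemma \ref{lem} applies for all large $t$, and we consider only such $t$. The earlier iterates are square-integrable, since \eqref{oracle} and \eqref{eps} need no restriction on $\alpha_t$ or $\delta_t$. With $D_t(\z):=\E_t\Phi_{t+1}(\z)-\Phi_t(\z)$, the lemma gives
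\begin{equation}\label{as}
D_t(\z)+2\alpha_tG_t(\z)\le R_t(\z):=\gamma_t\big(16K\norm{\lam_t}^2+C(1+\norm{\lam})^2\big).
\end{equation}

\emph{Boundedness.} Let $\z^\star$ be a saddle point. Then $G_t(\z^\star)\ge0$ and $R_t(\z^\star)=\cO(\gamma_t)(1+\Phi_t(\z^\star))$. Apply (b) with $X_t=\Phi_t(\z^\star)$ and $Y_t=R_t(\z^\star)-D_t(\z^\star)\ge2\alpha_tG_t(\z^\star)$. It shows that $\Phi_t(\z^\star)$ converges, so $\z_t$ and $\e_t$ are bounded. Hence $\sum_tR_t(\z)<\infty$ for every $\z$, and
\[
\sum_t|D_t(\z^\star)|<\infty,\qquad\sum_t\alpha_tG_t(\z^\star)<\infty .
\]
By \eqref{three} and \eqref{eps}, $\norm{\z_{t+1}-\z_t}_t\le B\alpha_t$ for a finite random $B$. Thus (c) shows that $\mathbf N_t:=\sum_{k<t}(\z_{k+1}-\E_k\z_{k+1})$ converges.

\emph{The averages.} For any $\z\in\cZ$,
\begin{equation}\label{affine}
\Phi_t(\z)-\Phi_t(\z^\star)=2\ip{\z_t}{\z^\star-\z}+\norm{\z}^2-\norm{\z^\star}^2 .
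\end{equation}
So $D_t(\z)=D_t(\z^\star)+2\ip{\E_t\z_{t+1}-\z_t}{\z^\star-\z}$, which has bounded partial sums because $\z_t$ and $\mathbf N_t$ are bounded. By \eqref{as}, the sums $\sum_{t\le T}\alpha_tG_t(\z)$ are bounded above. Divide by $A_T\to\infty$, use convexity, and let $\z$ range over a countable dense subset of $\cZ$. By continuity, each cluster point $(\bar\x,\bar\lam)$ of $\hat\z_T$ satisfies $\cL(\bar\x,\lam)\le\cL(\x,\bar\lam)$ for all $(\x,\lam)\in\cZ$. It is therefore a saddle point.

Next, fix finitely many saddle points whose affine hull contains all the others. The potential converges at each of them. By \eqref{affine} and linearity, $\ip{\z_t}{\z'-\z''}$ converges simultaneously for all saddle points $\z'$ and $\z''$, and hence so does $\ip{\hat\z_T}{\z'-\z''}$. If $\z'$ and $\z''$ are both cluster points of $\hat\z_T$, this gives $\norm{\z'-\z''}^2=0$. The bounded sequence $\hat\z_T$ thus converges.

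\emph{The primal iterates.} Assume that the minimizer is unique, fix $\eta>0$, and let $I=\{t:\norm{\x_t-\x^\star}>\eta\}$. By compactness, $G_t(\z^\star)\ge\cL(\x_t,\lam^\star)-\cL(\x^\star,\lam^\star)$ is bounded away from zero on $I$, so $\sum_{t\in I}\alpha_t<\infty$. Let $t'$ be the first index $t'\ge t$ outside $I$, which exists because $\sum_t\alpha_t=\infty$. Then
\[
\norm{\x_t-\x^\star}\le\eta+B\sum_{k\in I,\,k\ge t}\alpha_k+\norm{\mathbf N_{t'}-\mathbf N_t}.
\]
The last two terms vanish as $t\to\infty$, and $\eta$ is arbitrary.\hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{app:prop}
Here $J=C_g=C_h=C_\ell=1$ and $L_\ell=0$, so the constant called $K$ in \cite[Theorem 1]{THR} equals $80$. That theorem allows
\[
\theta=0,\qquad\alpha_t=\frac1{320\,t},\qquad\beta_t=t^{-3/4},\qquad
\delta_t=160\Big(1+\frac1{\beta_t}+\frac1{\beta_{t+1}}\Big)\le\frac{640}{\beta_t},
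\]
for which $S:=\sum_t\alpha_t^2/\beta_t\le5/320^2$. Start from $x_1=y_1=w_1=1/2$ and $\lambda_1=1$. Put $\chi_t=x_t+\mathrm i(\lambda_t-1)\in\mathbb C$ and $d_t=w_{t+1}-x_t$. Without the projection, the updates read
\[
\chi_{t+1}=(1+\mathrm i\alpha_t)\chi_t+\mathrm i(\alpha_td_t-\alpha_t^2\delta_t\lambda_t),\qquad
d_{t+1}=(1-\beta_{t+1})\big(d_t+\alpha_t(\lambda_t-1)\big),\qquad d_1=0 .
\]
We show by induction that this recursion keeps $0.4\le|\chi_t|\le0.6$, so that the projection never acts.

Suppose that the bound holds for $t\le T$. For these $t$ we have $(1+\beta_{t+1})|d_{t+1}|\le|d_t|+\alpha_t$. Since $\alpha_t/\beta_t$ decreases,
\[
\alpha_{t+1}|d_{t+1}|+\frac{\alpha_{t+1}}{\beta_{t+1}}|d_{t+1}|\le\frac{\alpha_t}{\beta_t}|d_t|+\frac{\alpha_t^2}{\beta_t},
\]
and summing gives $\sum_{t\le T}\alpha_t|d_t|\le S$. As $1\le|1+\mathrm i\alpha_t|\le1+\alpha_t^2$, we conclude that
\[
\Big||\chi_{T+1}|-\frac12\Big|\le\sum_{t\le T}\big(\alpha_t^2+\alpha_t|d_t|+2\alpha_t^2\delta_t\big)\le1282\,S<0.1 .
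\]
This completes the induction.

Finally, suppose that $x_t\to0$. Then $|\lambda_t-1|\ge0.3$ for large $t$, and the sign of $\lambda_t-1$ is eventually constant because $\lambda_{t+1}-\lambda_t\to0$. Since $x_{t+1}=x_t-\alpha_t(\lambda_t-1)$ and $\sum_t\alpha_t=\infty$, the sequence $x_t$ would be unbounded, a contradiction.\hfill$\square$

\begin{thebibliography}{99}
\footnotesize
\bibitem{THR} S.~T. Thomdapu, Harshvardhan, and K.~Rajawat, ``Stochastic compositional gradient descent under compositional constraints,'' \emph{IEEE Trans. Signal Process.}, vol.~71, pp.~1115--1127, 2023; arXiv:2012.09400.
\bibitem{WFL} M.~Wang, E.~X. Fang, and H.~Liu, ``Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions,'' \emph{Math. Program.}, vol.~161, pp.~419--449, 2017.
\bibitem{MJY} M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~2503--2528, 2012.
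\bibitem{ABR} Z.~Akhtar, A.~S. Bedi, and K.~Rajawat, ``Conservative stochastic optimization with expectation constraints,'' arXiv:2008.05758, 2020.
\bibitem{YYZF} S.~Yang, W.~You, Z.~Zhang, and E.~X. Fang, ``Stochastic compositional optimization with compositional constraints,'' \emph{INFORMS J. Optim.}, vol.~8, no.~1, pp.~1--21, 2026; arXiv:2209.04086.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.
\bibitem{GRW} S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang, ``A single timescale stochastic approximation method for nested stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~30, no.~1, pp.~960--979, 2020.
\bibitem{Liu} K.~Liu \emph{et al.}, ``Equilibrium bias and convergence in augmented primal--dual dynamics with sampled constraints,'' arXiv:2609.13925, 2026.
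\bibitem{Rob} S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM J. Control}, vol.~13, no.~2, pp.~271--273, 1975.
\bibitem{SA} H.~Shugart and J.~M. Altschuler, ``Negative stepsizes make gradient-descent-ascent converge,'' arXiv:2505.01423, 2025.
\bibitem{Pas} G.~B. Passty, ``Ergodic convergence to a zero of the sum of monotone operators in Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol.~72, pp.~383--390, 1979.
\bibitem{Bia} P.~Bianchi, ``Ergodic convergence of a stochastic proximal point algorithm,'' \emph{SIAM J. Optim.}, vol.~26, no.~4, 2016; arXiv:1504.05400.
\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{RS} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.
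\bibitem{Wil} D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
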